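# Inferring Hidden Doses and Affinities of a Transcription Factor: Approximation Schemes and a Threshold at Three Activity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transcription factor acts through two quantities that are hard to measure: its active dose in each condition and its affinity to each promoter. In the dose-affinity-response model of Tanay and Shamir, a monotone function of the two gives one of $k$ activity levels, and hidden values are estimated heuristically. We study the problem of inferring the hidden values and the response function together, so as to minimize prediction error. We treat a single factor, with known regulation logic and a complete expression matrix, and assume nothing about the noise. When the affinities are known, we give a deterministic polynomial-time approximation scheme for every fixed $k$. When doses and affinities are both hidden, we give a scheme for $k\le3$, and prove that none exists for $k\ge4$ unless P = NP. The results hold for the number of wrong predictions, for absolute error and for squared error.

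## 1 Introduction

A mechanistic model of transcription has to explain measured expression by variables that are mostly unmeasured. The concentration of a transcription factor (TF) in its active form is rarely available, and its affinity to a promoter is often only guessed from sequence. It is therefore important to know when such a model can be fitted with a global guarantee.

Tanay and Shamir [21] tie these variables together by a monotone dose-affinity-response (DAR) function. For fixed $k$, they optimize one DAR function in polynomial time when doses and affinities are given. For hidden doses they alternate between optimizing the function and hill climbing on the doses, which yields a local optimum. Their analysis of yeast data uses three activity levels.

Two other lines of work bear on the joint problem. For $k=2$, with both orders hidden, it is chain editing, or equivalently feedback arc set in bipartite tournaments. This is NP-hard [9], and the best published ratio that we know is 4 [22]. Ordinary tournaments admit a polynomial-time approximation scheme (PTAS) [15]. For more levels, monotone matrices with two unknown orders have been studied in statistics [13, 18]. The guarantees there concern estimation under independent noise, and do not approximate the best fit to arbitrary data.

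In this work we classify the joint problem for one TF with known regulation logic, for every fixed $k$. With known affinities, which is the setting of the alternating heuristic, there is always a PTAS. With both orders hidden, a PTAS exists exactly when $k\le3$, unless P = NP.

The threshold has a geometric cause. Each of the $k-1$ boundaries between levels matches doses to affinities in a monotone way. Two monotone matchings form a planar graph, while three can form an expander [10]. The main work is to carry planarity over to dense matrices, in which rows, columns and boundaries all move at many scales.

The algorithm builds on the analysis of local search by separators [20] and on exhaustive sampling [1]. The hardness proof needs a gap for vertex cover on unions of boundedly many monotone matchings. Conditional hardness of approximating independent set is known at bounded twin-width [3], but that class is too broad for our reduction. We derive the gap from Dinur's method [5], using routing as in [6] and an ordered product in the spirit of [11].

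## 2 A model with hidden doses and affinities

### 2.1 The problem

The levels are $0,\dots,k-1$. The input $A$ has a row for each of $n$ conditions and a column for each of $m$ genes. We assume that each gene's regulation function is a known bijection, such as activation or repression. Expression can then be translated into an observed activity level $A(r,c)$.

**Definition 1** *A matrix of levels is **sorted** if its rows and columns are non-decreasing. It is a **DAR matrix** if it has the form $F(r,c)=\delta(\pi(r),\sigma(c))$ with $\delta$ sorted. Equivalently, some permutation of its rows and columns makes it sorted.*

Here $\pi$ gives the dose ranks and $\sigma$ the affinity ranks. A **loss** is an integer function $\phi$ with $\phi(a,a)=0$ and $\phi(a,b)\ge1$ for $a\ne b$. The **standard losses** are $1[a\neq b]$, $|a-b|$ and $(a-b)^2$. The first counts the predictions missed by the consistency score of [21] when the regulation functions are held fixed.

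**Definition 2 The joint DAR problem.** *Given $A$, find a DAR matrix $F$ minimizing $\mathrm{cost}(F)=\sum_{r,c}\phi(A(r,c),F(r,c))$. With **known affinities**, the columns are given in strictly increasing order of affinity and $\sigma$ must be the identity.*

The case of known doses is the transpose of the latter.

### 2.2 Main results

**Theorem 1** *Fix $k$, a loss and $\varepsilon>0$. A DAR matrix of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time if (a) the affinities are known, or (b) both orders are hidden and $k\le3$.*

**Theorem 2** *Fix a standard loss. (a) With known affinities, the problem is NP-hard for every $k\ge3$. (b) There is $\varepsilon_0>0$ such that, with both orders hidden, approximation within $1+\varepsilon_0$ is NP-hard for every $k\ge4$.*

For the standard losses this completes the following table.

| Hidden orders | $k=2$ | $k=3$ | fixed $k\ge4$ |
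|---|---|---|---|
| none | polynomial [21] | polynomial [21] | polynomial [21] |
| one | polynomial [14] | NP-hard, PTAS | NP-hard, PTAS |
| both | NP-hard [9], PTAS | NP-hard, PTAS | no PTAS unless P = NP |

NP-hardness in the last row passes from $k=2$ to $k=3$ because, on binary data, lowering fitted values from 2 to 1 never increases the cost.

### 2.3 Sorting

We write $\|\cdot\|$ for the sum of absolute values and $Z_r$ for row $r$ of $Z$. The **level sets** of $Z$ are $Z^\ell=1[Z\ge\ell]$, for $1\le\ell<k$. Let $\mathrm{sort}(Z)$ be obtained by sorting each row and then each column.

**Lemma 1** *The matrix $\mathrm{sort}(Z)$ is sorted, and $\|\mathrm{sort}(Z)-\mathrm{sort}(Z')\|\le\|Z-Z'\|$. Suppose $Z$ is within distance $a$ of a matrix with non-decreasing rows, and within $b$ of one with non-decreasing columns. Then $\|\mathrm{sort}(Z)-Z\|\le6a+2b$.*

**Proof:** Order statistics are monotone, so sorting columns keeps rows sorted. Sorting vectors does not increase their $\ell_1$ distance, which gives the contraction. It follows that sorting the rows moves $Z$ by at most $2a$, and that sorting the columns then moves it by at most $2(b+2a)$. ■

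## 3 Model optimization

We now prove Theorem 1. Take $\varepsilon\le1/2$. Constants in $O(\cdot)$ depend only on $k$ and $\phi$. It suffices to reach the ratio $1+O(\varepsilon)$.

### 3.1 The algorithm

We maintain a DAR matrix $F$, initially zero, and index the rows and columns so that $F$ is sorted. Known affinities keep their given order. For a constant $t=t(\varepsilon)$, a **candidate** is built as follows.

1. In each $F^\ell$, overwrite at most $t$ rectangles (products of intervals) by constants 0 or 1. Add the resulting matrices and sort the sum. Call the result $\delta$.
2. Choose an integer $0\le N\le m$, with $N=0$ for known affinities. Choose a list of at most $t$ triples $(r,p,\omega)$, where $r,p\le n$ and $\omega=j/T$ for positive integers $j\le n$, $T\le t$.
3. Put $\psi_{rc}(p,q)=\phi(A(r,c),\delta(p,q))$ and
$$b(r,p;c,q)=\psi_{rc}(p,q)-\psi_{rc}(r,q)-\psi_{rc}(p,c)+\psi_{rc}(r,c).$$
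The **price** of moving column $c$ to position $q$ is
$$\sum_{r\le n}\big(\psi_{rc}(r,q)-\psi_{rc}(r,c)\big)+\sum_{(r,p,\omega)}\omega\, b(r,p;c,q).\tag{1}$$
Find a map $\sigma'$ of least total price that moves at most $N$ columns.
4. Give each row its best position $\pi'(r)$ for this $\sigma'$. The candidate is $\delta(\pi'(r),\sigma'(c))$.

The maps need not be injective. The price is zero for $q=c$, so step 3 is a greedy selection. There are polynomially many candidates, and each is feasible. We replace $F$ by a cheaper candidate for as long as one exists. The cost is an integer of size $O(nm)$, so this takes polynomial time.

Let $F$ be the final matrix, and assume $M=\mathrm{cost}(F)\ge1$. Let $F^*$ be optimal and put $F^\circ=\mathrm{sort}(F^*)$. Then $F^*(r,c)=F^\circ(\pi r,\sigma c)$ for permutations $\pi,\sigma$, with $\sigma$ the identity for known affinities. Put
$$\Delta=F^\circ-F,\qquad \Delta_\ell=(F^\circ)^\ell-F^\ell .$$
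Both $\|A-F\|$ and $\|F-F^*\|$ are $O(M)$, and so is $\|\Delta\|$ by Lemma 1.

We shall split the change from $F$ to $F^*$ into nearly independent pieces, and show that a candidate nearly matches each piece.

### 3.2 Atoms and links

Let $f_\ell(p)$ and $f^\circ_\ell(p)$ count the ones in row $p$ of $F^\ell$ and of $(F^\circ)^\ell$. Form a linear order $L_\ell$ by listing the column positions in decreasing order and inserting the row positions in increasing order, with $p$ after exactly $f_\ell(p)$ columns. Thus $F^\ell(p,q)=1$ exactly when $q$ precedes $p$. Reversing $L_\ell$ exchanges the roles of rows and columns.

We define two kinds of **row atoms**.

*Moving atoms.* Let $s(p)$ be the sum of row $p$ of $F$, so that $\|F_p-F_{p'}\|=|s(p)-s(p')|$. Put
$$w_r=\tfrac1n+|s(r)-s(\pi r)|+\|A_r-F_r\|+\|\Delta_r\|+\|\Delta_{\pi r}\|.$$
Since $|s(r)-s(\pi r)|\le\|F_r-F^*_r\|+\|\Delta_{\pi r}\|$, we have $\sum_rw_r=O(M)$.

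Group the rows by the power of two $x$ with $x/2<w_r\le x$, and by $j=\lfloor s(r)/x\rfloor$. Each nonempty group is an atom of **width** $x$. The **ends** of a member $r$ are $r$ and $\pi r$. They lie in the atom's **span**, the set of positions $p$ with $(j-1)x\le s(p)\le(j+2)x$. The atom's **trace** on each $L_\ell$ is the smallest interval containing the span.

*Boundary atoms of level $\ell$.* Put $X(p)=|f^\circ_\ell(p)-f_\ell(p)|$ and scan the positions upward. Start an atom at the first unused $p_0$ with $X(p_0)>0$. Extend it through consecutive positions while $f_\ell+f_\ell^\circ$ has grown by at most $\varepsilon X(p_0)$. Its width is the power of two $x$ with $2X(p_0)\le x<4X(p_0)$.

Every member satisfies $x/8<X(p)\le x$. Two members have rows at distance at most $\varepsilon x$, both in $(F^\circ)^\ell$ and in $\Delta_\ell$. A member's only end is itself. The atom has one trace: the smallest interval of $L_\ell$ containing its members $p$ and all $q$ with $\Delta_\ell(p,q)\ne0$ for a member $p$.

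The values of $f_\ell+f^\circ_\ell$ at the starts of two such atoms of width $x$ differ by more than $\varepsilon x/4$. This gives the first of three facts. The other two follow from it and from the definitions.

- **(P1)** At most $O((1+z/x)/\varepsilon)$ boundary atoms of level $\ell$ and width $x$ have $f_\ell(p_0)$ in a given interval of length $z$.
- **(P2)** A trace of a row atom of width $x$ contains $O(x)$ column positions.
- **(P3)** A point of $L_\ell$ lies in $O(1/\varepsilon)$ traces of row atoms of a given width.

The **height** of a row atom is its number of members. **Column atoms** are defined by transposition, with width and height exchanged. For known affinities we form no moving column atoms. The **mass** of an atom is its width times its height. The total mass is $O(M)$.

We join atoms by weighted **links**, adding the weights of repeated links.

- **(L1)** If the pairs $\{r,\pi r\}$ and $\{c,\sigma c\}$ interleave on $L_\ell$, join the moving atoms of $r$ and $c$ with weight 1.
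- **(L2)** If $\Delta_\ell(p,q)\ne0$, join the level-$\ell$ boundary atoms of $p$ and $q$ with weight 1.
- **(L3)** If a boundary row atom $\nu$ contains exactly one of the two distinct positions $r,\pi r$, join it to the moving atom of $r$ with weight $\mathrm{width}(\nu)$. Do the transposed operation for moving columns.
- **(L4)** If $\Delta_\ell(p,q)$ and $\Delta_{\ell+1}(p,q)$ are both nonzero, join the boundary row atoms of $p$ at these two levels with weight 1.

In (L3), $\mathrm{width}(\nu)\le8w_r$. Together with (P2), this shows that the total weight at any atom is $O(1)$ times its mass.

### 3.3 Cutting into pieces

We first show that most of the weight joins atoms of similar shape.

**Lemma 2** *There is $\Gamma=\Gamma(\varepsilon)$ such that the links between atoms whose widths or heights differ by a factor above $\Gamma$ have total weight $O(\varepsilon M)$.*

**Proof:** A unit of weight of type (L1) or (L2) comes from a level and a pair of members $r\in\alpha$, $c\in\beta$. Each of these members has an end in the trace of the other atom. Charge the unit to the atom of larger mass. By symmetry, let this be the row atom $\alpha$.

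Put $u=\mathrm{height}(\beta)/\mathrm{height}(\alpha)$. Let $v$ be $\mathrm{width}(\beta)/\mathrm{width}(\alpha)$ rounded down to a power of two. Then $uv\le1$. Fix $\alpha,u,v$ and count the pairs in two ways.

- By (P2) there are $O(\mathrm{width}(\alpha))$ choices of $c$, and then $O(\mathrm{height}(\beta))$ choices of $r$. This gives $O(u)\,\mathrm{mass}(\alpha)$.
- There are $\mathrm{height}(\alpha)$ choices of $r$, then $O(1/\varepsilon)$ choices of $\beta$ by (P3), and then at most $2v\,\mathrm{width}(\alpha)$ choices of $c$. This gives $O(v/\varepsilon)\,\mathrm{mass}(\alpha)$.

An imbalance above $\Gamma$ forces $\min(u,v)\le2/\Gamma$. Both $u$ and $v$ range over progressions of ratio 2, so only $O(j)$ pairs have $\min(u,v)\in[2^{-j},2^{1-j})$. Summing gives $O(M\log\Gamma/(\varepsilon\Gamma))$.

Now take a link of type (L3) or (L4), say between row atoms. Its weight is $O(1)$ times the smaller width times the number of pairs of members that share an end. Over all neighbors of an atom, the number of such pairs is $O(1)$ times its height. Charging to the wider atom, we find that links with width ratio above $\sqrt\Gamma$ weigh $O(M/\sqrt\Gamma)$.

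In the remaining links, each atom has $O(\sqrt\Gamma/\varepsilon)$ neighbors. There are three cases.

- For a moving atom, apply (P1) to the boundary atoms meeting its span.
- For the (L4) neighbors of a boundary atom, apply (P1) again. A common changed column puts the two starting values of $f$ within $O(x+x')$, where $x,x'$ are the widths.
- A moving neighbor of a boundary atom $\nu$ has a span containing the first or last position of $\nu$. There are $O(1)$ such neighbors of each width.

If the heights differ by a factor above $\Gamma$, the link weighs $O(1/\Gamma)$ times the mass of the taller atom. These links therefore weigh $O(M/(\varepsilon\sqrt\Gamma))$ in total. Take $\Gamma$ large. ■

The next step is the only place where the two cases of Theorem 1 are needed.

**Lemma 3** *There are constants $t_0,\Lambda$, depending on $\varepsilon$, and a partition of the atoms into **pieces** of at most $t_0$ atoms, with the following properties. Within a piece, widths differ by a factor of at most $\Lambda$, and so do heights. The links between different pieces, called **cut** links, have total weight $O(\varepsilon M)$.*

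**Proof:** Put $\Lambda=\Gamma^{1/\varepsilon}$. Classify the atoms by the logarithms of their width and height, using a randomly shifted square grid of side $\log\Lambda$. A link with both ratios at most $\Gamma$ joins different classes with probability at most $2\varepsilon$. By Lemma 2, some shift separates only $O(\varepsilon M)$ weight.

Build a graph $H$ from disjoint paths $L_1,\dots,L_{k-1}$. Join the copies of each row position on consecutive paths. If the affinities are hidden and $k=3$, also join the two copies of each column position.

The graph $H$ is planar. The paths can be drawn in parallel, and the row edges do not cross because the rows have the same order on all paths. When $k=3$, draw the two paths on a cylinder, with row edges on the front and column edges on the back.

The **region** of an atom is the union of its traces. For a boundary row atom of level $\ell<k-1$, add the smallest interval of $L_{\ell+1}$ containing its members. For fixed $\ell$ these added intervals are disjoint. Every region is connected in $H$, and linked atoms have intersecting regions.

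By (P3), each vertex of $H$ lies in $O(\log\Lambda/\varepsilon)$ regions of a given class. Two intervals meet only if one contains the first point of the other. Hence any $N$ regions of a class have $O(N\log\Lambda/\varepsilon)$ intersecting pairs.

An intersection graph of connected sets in a planar graph is a string graph. A string graph with $e\ge2$ edges has a vertex separator of size $O(\sqrt e\log e)$, leaving components with at most two thirds of the vertices [19]. Apply this recursively, as in [17]. For a suitable $t_0$, deleting an $\varepsilon/\Lambda^2$ fraction of each class leaves components of at most $t_0$ atoms.

Masses within a class differ by a factor of at most $\Lambda^2$. So the deleted atoms have mass $O(\varepsilon M)$, and their links have weight $O(\varepsilon M)$. Take as pieces the components and the single deleted atoms. ■

### 3.4 Adding up the pieces

For a piece $S$, let $\pi_S$ agree with $\pi$ on the rows in its moving atoms and fix all other rows. Define $\sigma_S$ likewise, and write $Z[S](r,c)=Z(\pi_Sr,\sigma_Sc)$. Both maps are at most two-to-one, so $\|Z[S]\|\le4\|Z\|$. Let $\mathrm{mass}(S)$ be the total mass of the atoms of $S$.

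**Lemma 4** *For $t\ge t_0^2$, step 1 can produce matrices $\delta_S$ with $\|\delta_S-F\|=O(\mathrm{mass}(S))$ and*
$$\sum_S\big(\mathrm{cost}(\delta_S[S])-M\big)\le\mathrm{OPT}-M+O(\varepsilon M).$$

**Proof:** Let $P$ and $Q$ be the positions covered by the level-$\ell$ boundary row and column atoms of $S$. Let $\Delta_{S,\ell}$ be $\Delta_\ell$ on $P\times Q$ and zero elsewhere. Put $V_{S,\ell}=F^\ell+\Delta_{S,\ell}$. We first claim that
$$\Big\|\sum_S\big(V_{S,\ell}[S]-F^\ell\big)-\big((F^*)^\ell-F^\ell\big)\Big\|=O(\varepsilon M).\tag{2}$$

At $(r,c)$, the sum $\sum_S(F^\ell[S]-F^\ell)$ equals $F^\ell(\pi r,\sigma c)-F^\ell(r,c)$ if $r$ and $c$ move in the same piece. Otherwise the discrepancy is
$$F^\ell(\pi r,\sigma c)-F^\ell(\pi r,c)-F^\ell(r,\sigma c)+F^\ell(r,c).$$
This is $\pm1$ if the two pairs interleave, and zero if they do not. Cut links (L1) pay for it.

In $\sum_S\Delta_{S,\ell}(\pi_Sr,\sigma_Sc)$, replace $\pi_Sr$ by $\pi r$. Only pieces not containing the moving atom of $r$ are affected. If $r$ and $\pi r$ lie in one boundary atom, the change in row $r$ is $O(\varepsilon w_r)$. Otherwise an end in a boundary atom $\nu$ contributes at most $2\,\mathrm{width}(\nu)$, and does so only when its link (L3) is cut.

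Replace $\sigma_Sc$ by $\sigma c$ in the same way. Finally, $\sum_S\Delta_{S,\ell}$ differs from $\Delta_\ell$ only at cut links (L2). This proves (2).

We next turn the $V_{S,\ell}$ into a sorted matrix. Put $V_S=\sum_\ell V_{S,\ell}$. The matrix that equals $(F^\circ)^\ell$ on the rows of $P$ and $F^\ell$ on the others has non-decreasing rows. It differs from $V_{S,\ell}$ only at cut links (L2) incident with $S$. The same holds for columns. Lemma 1 gives
$$\sum_S\|\mathrm{sort}(V_S)-V_S\|=O(\varepsilon M).$$

The levels that change at a cell $(p,q)$ are consecutive. If none of that cell's links (L2) and (L4) is cut, each piece takes all these changes or none. The values $V_{S,\ell}(p,q)$ are then the level sets of $V_S(p,q)$. A cell concerns fewer than $k$ pieces, so the exceptional pairs of a piece and a cell number $O(\varepsilon M)$.

Choose a uniformly random member of each level-$\ell$ boundary atom of $S$. On each product of such a row atom and column atom, overwrite $F^\ell$ by the value of $(F^\circ)^\ell$ at the two chosen members. Call the result $U_{S,\ell}$.

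Replacing a row by its representative changes at most $\varepsilon$ times its atom's width. This replacement preserves each row's multiplicity in expectation, so replacing the columns obeys the transposed bound in expectation. Some choice therefore has $\|U_{S,\ell}-V_{S,\ell}\|\le\varepsilon\,\mathrm{mass}(S)$.

Put $\delta_S=\mathrm{sort}(\sum_\ell U_{S,\ell})$. Lemma 1 and the preceding bounds give
$$\|\delta_S-F\|=O(\mathrm{mass}(S)),\qquad \sum_{S,\ell}\|\delta_S^\ell-V_{S,\ell}\|=O(\varepsilon M).$$
So (2) remains true with $\delta_S^\ell$ in place of $V_{S,\ell}$. The cost is an affine function of the level sets, with bounded coefficients $\phi(A(r,c),\ell)-\phi(A(r,c),\ell-1)$. The lemma follows. ■

### 3.5 Finding a piece

A piece may move a few columns hidden among very many. The sampling error must therefore be bounded independently of $m$.

**Lemma 5** *For $t$ large enough, each piece $S$ has a candidate of cost at most $\mathrm{cost}(\delta_S[S])+O(\varepsilon\,\mathrm{mass}(S))$.*

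**Proof:** Take $\delta=\delta_S$. Let $R$ be the set of rows, and $N$ the number of columns, in the moving atoms of $S$. Lemma 3 gives $|R|N\le\lambda\,\mathrm{mass}(S)$, where $\lambda=t_0^2\Lambda^2$.

Suppose the list in (1) consisted of all $(r,\pi r,1)$ with $r\in R$. The total price of any $\sigma'$ would then be its exact effect on the cost, with the rows placed by $\pi_S$. We approximate this list by a short one.

Put $\theta=\varepsilon/\lambda$. Order $R$ by $r$ and cut it into runs of length $\lceil\theta|R|\rceil$, the last possibly shorter. Do the same with $R$ ordered by $\pi r$. A **group** is a nonempty intersection of a moving atom with one run of each kind. The number of groups is bounded in terms of $\varepsilon$. From each group $g$, draw $T=\lceil\lambda/\varepsilon^2\rceil$ independent uniform rows, and list each as $(r,\pi r,|g|/T)$.

Fix $q$. The function $\delta(\cdot,q)$ has fewer than $k$ jumps. Hence $\delta(r,q)$ and $\delta(\pi r,q)$ are constant on all groups, except those lying in $O(1)$ runs with at least two members. The exceptional groups contain $O(\theta|R|)$ rows.

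On any other group, $b(r,\pi r;c,q)$ is a bounded function of the **type**
$$\big(A(r,c),\ \delta(r,c),\ \delta(\pi r,c)\big).$$
Let $v_r$ be the 0/1 vector, indexed by columns and types, that records the types in row $r$. Let $e_g$ be the difference between $\sum_{r\in g}v_r$ and its weighted sample estimate. By Cauchy–Schwarz, for every map that moves at most $N$ columns, the error in the total price is
$$O\Big(\theta|R|N+\sqrt N\sum_g\|e_g\|_2\Big).\tag{3}$$

Fix $r_0\in g$. Let $v^g$ record the type whose three entries all equal $F(r_0,c)$, for each $c$. Put $z_g=\sum_{r\in g}\|v_r-v^g\|_2^2$. Then $\mathbb E\|e_g\|_2^2\le|g|z_g/T$.

If the atom containing $g$ has width $x$, the definitions of $w_r$ and of the span give
$$\|v_r-v^g\|_2^2=O\big(x+\|\delta_r-F_r\|+\|\delta_{\pi r}-F_{\pi r}\|\big).$$
So $\sum_gz_g=O(\mathrm{mass}(S))$ by Lemma 4. Therefore
$$\mathbb E\,\sqrt N\sum_g\|e_g\|_2\le\sqrt{N|R|\textstyle\sum_gz_g/T}=O(\varepsilon\,\mathrm{mass}(S)).$$

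For some list, then, (3) is $O(\varepsilon\,\mathrm{mass}(S))$. With the rows placed by $\pi_S$, the map chosen in step 3 is worse than $\sigma_S$ by at most twice this error. Step 4 can only lower the cost. ■

**Proof of Theorem 1:** No candidate costs less than $M$. Summing Lemma 5 over the pieces and applying Lemma 4 gives $0\le\mathrm{OPT}-M+O(\varepsilon M)$. Hence $M\le(1+O(\varepsilon))\mathrm{OPT}$ for small $\varepsilon$. ■

## 4 Hardness of estimating hidden variables

### 4.1 Hidden doses

**Proof of Theorem 2(a):** We reduce from SAT with $N$ variables, where each variable occurs at most once per clause. All data will lie in $\{0,1,2\}$. Lowering larger fitted values to 2 does not increase the cost, so assume $k=3$.

Each row has a left part of length $6N$ over $\{0,1\}$, then $12N+1$ ones, then a right part of length $6N$ over $\{1,2\}$. The all-ones fit costs at most $12N$. So every best non-decreasing fit of a single row equals 1 on the middle part, and its two outer parts are chosen independently.

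In an outer part, the cost of raising the last $j$ entries changes by $\pm1$ as $j$ grows, and the data determine these signs freely. For any nonempty $T\subseteq\{0,\dots,3N\}$, we can therefore make this cost a constant plus the distance from $j$ to $2T$. Thus a row can have its best fits indexed by any product $T\times T'$. Two such fits are comparable exactly when their index pairs are.

Add a row with the single best fit $(j,j)$ for each $0\le j\le3N$. Represent $x_i$ by $(3i,3i-1)$ and $\neg x_i$ by $(3i-1,3i)$. For each clause add a row in which $T$ and $T'$ are the sets of first and second coordinates of its literals.

The only points of $T\times T'$ comparable with all $(j,j)$ are the literals of the clause. Two literals are incomparable exactly when they are opposite. Non-decreasing rows form a DAR matrix exactly when they are pairwise comparable. Hence OPT equals the sum of the separate row optima if and only if the formula is satisfiable. ■

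### 4.2 Four levels encode vertex cover

Call a graph **$d$-monotone** if its vertices are ordered and its edges are oriented and given $d$ colors, so that in each color the map from tails to heads is a strictly increasing partial function. Let $\tau$ denote the vertex cover number. The layout below adapts the unraveling described in [10].

**Proposition 1** *From a $d$-monotone graph $G=(V,E)$ one can construct, in polynomial time, a matrix over $\{0,1,2,3\}$ with $\mathrm{OPT}=\tau(G)+2d|V|+2|E|$. This holds with both orders hidden, for every $k\ge4$ and every standard loss.*

**Proof:** Create nodes $(i,v)$ for $v\in V$ and $1\le i\le4d+2$. For an edge $e$ of color $j$, create nodes $(i,e)$ for $4j-2\le i\le4j$. The row nodes are the $(i,v)$ with $i$ even and the $(i,e)$ with $i$ odd. The others are column nodes. Order each side by $i$, and then by $v$ or by the tail of $e$.

Each node supplies two twin rows or twin columns, called $+$ and $-$. A **mark** joins a row node to a column node and picks one twin of each. The marks are as follows.

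- A *rail* joins $(i,v)$ to $(i+1,v)$, or $(i,e)$ to $(i+1,e)$, whenever both nodes exist. It picks $+$ at index $i$ and $-$ at index $i+1$.
- For $e$ of color $j$, a mark joins $(4j-2,\mathrm{tail}\,e)$ to $(4j-2,e)$, picking $+$ and $-$ respectively.
- Another joins $(4j,\mathrm{head}\,e)$ to $(4j,e)$, picking $+$ at both.

Two marks **conflict** if they pick different twins of one node. In the conflict graph $G'$, each $v$ becomes a path of $4d+1$ rails. Each edge becomes a path of four marks, whose ends are attached to odd-numbered rails of its endpoints.

The path of $v$ has a unique cover of size $2d$, consisting of the even rails. The odd rails form a cover of size $2d+1$. The path of an edge needs two marks if one of its two attachment rails is in the cover, and three otherwise. It follows that $\tau(G')=\tau(G)+2d|V|+2|E|$.

Split the marks into three classes by the difference between their column and row indices $i$, which is $-1$, $0$ or $1$. Each class is an increasing matching. Now reverse the order of the column nodes, so that each class is an antichain in the product order.

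Fill the $2\times2$ block of each pair of nodes with the number of classes that have a mark strictly below that pair. Then, for each mark, raise the entry that it picks by 1. A mark's own class contributes nothing to its block, so all entries are at most 3.

If a fit agrees with the blocks of two conflicting marks, two twins are incomparable, which is impossible in a DAR matrix. So the blocks containing errors cover $G'$, and $\mathrm{OPT}\ge\tau(G')$.

Conversely, lower the raised entries of a minimum cover. The remaining marks at each node pick the same twin, which we place second. For each class, the cells that it contributes to now form an up-set. The matrix is a sum of three indicators of up-sets, so it is sorted. ■

### 4.3 A gap for monotone graphs

**Proposition 2** *There are constants $d$ and $\gamma>0$ for which it is NP-hard to distinguish $\tau(G)\le z$ from $\tau(G)\ge z+\gamma|V|$, given $z$ and a $d$-monotone graph $G$ with its order and coloring.*

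Since $|E|\le d|V|$, Propositions 1 and 2 prove Theorem 2(b). It remains to prove Proposition 2. Constants in this subsection are absolute unless stated otherwise.

A **system** is a multigraph without isolated vertices, with a binary constraint on each edge. For a partial labeling $a$, an edge is **bad** if it has a labeled end and is not satisfied. An edge with an unlabeled end is never satisfied. Let $\mathrm{vol}(a)$ count the labeled edge ends.

For $0<h\le1$, a system is **$h$-frustrated** if $\mathrm{bad}(a)\ge h\,\mathrm{vol}(a)$ for every partial labeling. This notion resembles the relaxed value of [8], and lets us amplify without adding a global expander.

A system is **$(K,\eta)$-layered** over an ordered set $X$ if its vertex set is $B\times X$ and its edges form at most $K$ **bundles**
$$\{((b,x),(b',f(x))):x\in X\}.$$
Here $f$ is a permutation that is increasing after at most $\eta|X|$ points are deleted. We call $\eta$ its defect. Inversion preserves defects, and composition at most adds them. The bundles are the edges of a **base graph** on $B$.

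A system is **standard** if its alphabet is a fixed $\Sigma_0$ and its degrees are at most a fixed $d_0$. Both are supplied by the next proof. The three transformations below take polynomial time in their output parameters and preserve satisfiability.

**Lemma 6 (composition)** *Suppose the labels have at most $D\ge2$ bits and the constraints are circuits of size at most $D$. A $(K,\eta)$-layered system can be made standard and $(KD^\kappa,\eta)$-layered over the same $X$. Frustration $h$ becomes at least $ch$. Here $c>0$ and the integer $\kappa$ are absolute.*

**Proof:** We use assignment testers [7; 5, Section 9]. In polynomial time, a circuit can be converted into a constraint graph over a fixed alphabet $\Sigma_0\supseteq\{0,1\}$, whose vertices include the circuit's inputs. Every accepted input extends to a satisfying labeling. If an input has relative distance $\rho$ from all accepted inputs, every extension violates an $\Omega(\rho)$ fraction of the edges.

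Encode labels and circuit descriptions by an efficient binary code of length $q=\mathrm{poly}(D)$ and constant relative distance. Let $\mathcal T$ be the tester for the statement that $y,y',z$ encode two labels and a circuit accepting them.

Give each old vertex $q$ bit vertices. For each old edge, attach a copy of $\mathcal T$ whose inputs $y,y'$ are the bits of its ends. Its constraints read the encoding of the old constraint in place of $z$, and read non-Boolean inputs as 0. The graph of this gadget does not depend on the constraint.

Let $\mu$ be the average of two distributions on the gadget: a random edge end of $\mathcal T$, and a random bit of $y,y'$. Add edges with trivial constraints whose ends are distributed as $\mu\times\mu$. Repeat edges so that each of the two kinds makes up half of the gadget's $N=\mathrm{poly}(D)$ edges.

Given a partial labeling $a'$, label an old vertex if at least half of its bits are labeled. Use the nearest label codeword, reading missing bits as 0. Call this labeling $a$.

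Let $u$ be the $\mu$-measure of the labeled vertices of a gadget. At least $u(1-u)N$ of its edges are bad. A labeled old end gives $u\ge1/8$, and an unlabeled one gives $1-u\ge1/8$.

Suppose both ends are labeled and the old constraint fails. After the missing labels are filled by 0, the input is at constant relative distance from acceptance, so a constant fraction of $\mathcal T$ is violated. At most a $4(1-u)$ fraction of $\mathcal T$ touches an unlabeled vertex. Whether $1-u$ is small or not, the gadget has $\Omega(N)$ bad edges.

Thus $N\,\mathrm{bad}(a)=O(\mathrm{bad}(a'))$. A gadget with no labeled old end has $O(uN)$ labeled edge ends and at least $uN/8$ bad edges. Hence
$$\mathrm{vol}(a')\le2N\,\mathrm{vol}(a)+O(\mathrm{bad}(a'))=O(\mathrm{bad}(a')/h).$$

Finally, reduce degrees as in [5]. Replace each vertex by one copy per edge end, and join the copies by a constant-degree expander with equality constraints. Use the same expander for all $x\in X$. Decode by plurality, treating "unlabeled" as a value. By expansion, the number of dissenting copies is $O(1)$ times the number of bad equality edges. So frustration drops by only a constant factor.

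Every new bundle uses the identity, an old permutation or its inverse. ■

**Lemma 7 (amplification)** *For each $h>0$ there is $C=C(h)$ with the following property. A standard $(K,\eta)$-layered system can be made $(CK,C\eta)$-layered over the same $X$, with labels and circuits of size at most $C$. If the input is $h$-frustrated, the output is $1/12$-frustrated.*

**Proof:** Give each vertex $2d_0$ ports, one for each incident edge end and the rest for staying put. The resulting random walk has a symmetric transition matrix $P$ and stays with probability at least $1/2$. Choose constants $t\ll T$ as specified below.

A new label assigns values to the ball of radius $T$ around its vertex. Add an edge for every sequence of $T$ ports from every vertex. Its constraint requires the two labels to satisfy all old constraints inside their balls and to agree on common vertices. A port sequence from a base vertex defines a bundle of defect at most $T\eta$. Every new degree is $2(2d_0)^T$.

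Suppose a partial labeling with domain $U$ has $\mathrm{bad}<\mathrm{vol}/12$. A walk $v_0,\dots,v_T$ from a uniform vertex of $U$ then fails its constraint with probability below $1/6$. The conditional failure probability given $v_0,\dots,v_i$ is a martingale. By Doob's inequality, with probability above $1/2$ it stays below $1/3$ for all $i$. Call such walks good.

Set $a(v)=\xi$ if, with probability above $1/2$, a $T$-step walk from $v$ ends at a vertex of $U$ whose label gives $v$ the value $\xi$. Since $P$ is doubly stochastic, the domain $W$ of $a$ has $|W|\le2|U|$.

Given $t$, take $T$ so large that $P^{T-i}(v,\cdot)$ and $P^T(v,\cdot)$ are within $1/6$ in total variation for all $i\le t$. This is possible uniformly, by comparing the binomial numbers of non-lazy steps. On a good walk, $a(v_i)$ is then the value given to $v_i$ by the label of $v_0$, for all $i\le t$. That label satisfies its ball. So the first $t$ steps stay in $W$ and use only edges satisfied by $a$.

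Let $P_a$ be $P$ restricted to $W$, keeping only stays and satisfied edges. We have shown that
$$|U|/2<\langle1_{U\cap W},P_a^t1_W\rangle\le\sqrt2\,|U|\,\|P_a\|_{\rm op}^t .$$

Applying frustration to the restriction of $a$ to any $W'\subseteq W$ gives
$$\langle1_{W'},(I-P_a)1_{W'}\rangle\ge h'|W'|,\qquad h'=h/(2d_0).$$
For a symmetric substochastic matrix, this condition implies $\|P_a\|_{\rm op}\le1-h'^2/2$. This is Cheeger's inequality for killed chains [16]. For large $t$ we have a contradiction. ■

The last transformation moves most of the base graph into the ordered set.

**Lemma 8 (shrinking)** *Fix $J\ge1$. There is $C=C(J)$ such that, for every integer $L\ge2$, a standard $(K,\eta)$-layered system over $X$ can be made $(CK^{1/J},\eta+2/L)$-layered over a set of size at most $CLK|X|$. Labels and circuits have size at most $CK^{1/J}$. Frustration $h$ becomes at least $h/C$.*

**Proof:** Constants here may depend on $J$. Let $s=\lceil|B|^{1/J}\rceil$ and $N=s^J\le2^J|B|$. Pad the base to $N$ vertices. Attach each new one to an old one by an identity bundle with trivial constraints, using at most $2^J$ per old vertex. This changes frustration by a constant factor. Identify the base with $\{0,\dots,N-1\}$, written with $J$ digits in base $s$.

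Every permutation of this set is a product of $2J-1$ permutations that each change only one digit, and the factors can be found in polynomial time [2]. Split the base edges into $O(1)$ partial injections and extend each to a permutation. Each base edge $(b,b')$ then gets a path that changes at most one digit per step, and each point is visited $O(1)$ times.

Let a label hold the vertex's own old label and one carried value per visit. Replace an old edge from $(b,x)$ to $(b',f(x))$ by two kinds of edges:

- *Horizontal* edges follow the path at fixed $x$ and carry the label of $(b,x)$ by equality constraints.
- A *vertical* edge from $(b',x)$ to $(b',f(x))$ checks the old constraint on the carried value.

A bad old edge forces a bad edge on its path, and degrees remain bounded. Again frustration changes by a constant factor. Add trivial identity bundles so that all base points have the same number of vertical bundles.

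Take $L$ disjoint copies of this system, placed in consecutive blocks of $\mathbb Z_{LN}$. Order $X'=\mathbb Z_{LN}\times X$ lexicographically, and call these vertices *points*. The vertical edges now form $O(1)$ bundles over $X'$, of defect at most $\eta$. Repeat each of them $s$ times.

Remove the horizontal edges. For each digit $0\le i<J$ and each $(z,x)$, add a *window* vertex joined to the points $(z+js^i,x)$, $0\le j<2s$. Its label lists labels for these points. The constraint on its $j$th edge requires two things: the list satisfies the horizontal constraints of digit $i$ among these points, and its $j$th entry matches the point. These edges form $2Js$ bundles. Each is a cyclic shift of $z$ by less than $2N$, so it has defect at most $2/L$.

Let $a'$ be a partial labeling, and let $a$ be its restriction to the points. Both ends of a horizontal edge lie in at least $s$ common windows of its digit. If that edge is bad for $a$, each such window has a bad edge to one of the two ends. Each window edge is counted $O(1)$ times. Hence $s\,\mathrm{bad}(a)=O(\mathrm{bad}(a'))$.

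Every edge at a labeled window is bad or leads to a labeled point. So $\mathrm{vol}(a')=O(s\,\mathrm{vol}(a)+\mathrm{bad}(a'))$, which gives the frustration bound. Labels and circuits have size $O(s)$. ■

**Proof of Proposition 2:** View an instance of circuit satisfiability as a system with two vertices, one edge and $|X|=1$. If unsatisfiable, it is $1/2$-frustrated. Lemma 6 makes it standard and $(K_0,0)$-layered, with $K_0$ polynomial.

Put $J=2(\kappa+1)$ and $h_0=c^2/(12C(J))$, where $C(J)\ge1$ and $c\le1$ come from Lemmas 8 and 6. One round applies Lemma 7 with $h=h_0$, followed by Lemmas 6, 8 and 6. It takes standard systems to standard systems, and preserves both satisfiability and $h_0$-frustration. For an absolute $C$, its effect is at most
$$K\mapsto C\sqrt K,\qquad \eta\mapsto C\eta+2/L,\qquad |X|\mapsto CLK|X|.$$

After $i$ rounds, $K\le C^2K_0^{2^{-i}}$. So $R=O(\log\log K_0)$ rounds make $K$ constant. Taking $L=O(C^R)$ large enough keeps $\eta\le h_0$. The final ordered set has size at most $(C^3L)^RK_0^2$, which is polynomial.

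Let the final system have $e$ edges. If the circuit is unsatisfiable, every total labeling violates at least $2h_0e$ of them. Delete at most $h_0e$ edges so that every bundle becomes increasing. At least $h_0e$ violations remain.

Form the graph $G$ of [12]. Its vertices are the remaining edges together with satisfying labelings of their ends. Two vertices are adjacent if they disagree at a common end. The independence number of $G$ is the maximum number of simultaneously satisfied edges, and $|V(G)|\le|\Sigma_0|^2e$. This gives the required gap in $\tau$.

Order $V(G)$ by bundle, then by pair of labels, then by $x$. Fix two bundles, their pairs of labels, and which of their ends coincide. The second value of $x$ is then a strictly increasing partial function of the first. There are $O(1)$ such choices, and we use them as colors. Hence $G$ is $d$-monotone for an absolute $d$. ■

## 5 Discussion

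For one TF with known logic, the alternating heuristic of [21] can be replaced by an algorithm with a global guarantee. With three levels, the guarantee survives even if no affinity is measured. From four levels on, the same guarantee is available when one of the two orders is supplied, and is NP-hard to obtain when neither is.

A constant ratio is still possible with both orders hidden, by the argument of [4]. Order the rows and columns by their sums in $A$. Since sorting is a contraction, each reordering moves an optimal matrix $F^*$ by at most $2\|A-F^*\|$. The best fit in these orders, found by [21], therefore has cost $O(\mathrm{OPT})$ for fixed $k$ and $\phi$.

The schemes are not practical as stated, since the exponent of the running time grows rapidly with $1/\varepsilon$. They guarantee the quality of the fit, and not recovery of the true doses. They do not cover missing entries, several interacting TFs, or regulation functions that must be inferred separately for each gene.
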